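\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\supp}{supp}

\title{Pointwise Guarded Successor:\\ Synthesis over Atomless Boolean Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

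\begin{document}
\maketitle

\begin{abstract}
Guarded Successor (GS) is a temporal logic whose inputs and outputs are elements of an atomless Boolean algebra, such as sentences up to equivalence. Asor showed that its realizability problem is decidable, with a triply exponential bound. We extend this result to PGS (Pointwise Guarded Successor), in which an arbitrary LTL formula is applied to the data point by point, under one outermost quantifier over the points of the algebra. For example, PGS can require that every model satisfy only finitely many of the output sentences. Such conditions need not be Borel. We prove that over every atomless Boolean algebra the resulting games are determined, and that realizability is 3EXPTIME-complete, given the nonzero minterms of the constants. For GS itself we find the exact complexity: it is 2EXPTIME-complete. Decidability extends to precisely the Boolean algebras with finitely many atoms. It fails if a point quantifier may occur under a temporal operator.
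\end{abstract}

\section{Introduction}

An element of a Boolean algebra (BA) is a set of points. A stream of such elements is therefore a family of bit streams, one for each point. If the elements are first-order sentences up to equivalence, then the points are the complete theories, and the bit stream of a point records which of the sentences are true there. This paper is about specifications that constrain the long-run behavior of these bit streams.

Asor's Guarded Successor logic (GS) \cite{Asor} relates input and output streams by first-order conditions on time windows of bounded length. The main theorem of \cite{Asor} says that one can decide whether outputs can be chosen, without knowledge of future inputs, so that a given formula holds for all inputs. We call this problem \emph{realizability}. The proof uses the fact that there are finitely many inequivalent formulas about a window, and it applies to decidable theories with this property. In the central case of atomless BAs it gives a triply exponential bound.

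We strengthen the theorem in that case. Our logic PGS contains GS, all of linear temporal logic (LTL) over first-order conditions on the data, and LTL conditions on the bit streams of the points. Assuming that we are told which minterms of the constants are nonzero, we prove the following.
\begin{enumerate}
\item Over every atomless BA, the games specified in PGS are determined, and realizability is 3EXPTIME-complete (Theorems \ref{thm:main} and \ref{thm:lower}).
\item Over every atomless BA, realizability of GS is 2EXPTIME-complete. The upper bound covers full LTL over first-order conditions. The lower bound needs only a quantifier-free invariant with lookback one.
\item Over a fixed BA, realizability is decidable iff the algebra has finitely many atoms, the atoms being counted among the constants (Theorem \ref{thm:atoms}).
\item PGS has one quantifier over points, in outermost position. With one such quantifier under a temporal operator, realizability is undecidable over every atomless BA (Theorem \ref{thm:nested}).
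\end{enumerate}
The first item is the main result. We first solve a class of games that makes no mention of logic, and then reduce PGS to it. The longer proofs are in the appendix.

\subsection{Pointwise Specifications}

Let $y$ be an output stream, write $\A$ for ``at every point'', and consider
\[
\A\bigl(\G(y\neq0)\wedge\F\G\neg y\bigr).
\]
The first conjunct is a GS condition: each output is a consistent sentence. The second is pointwise: each model satisfies only finitely many outputs. A sequence of pairwise disjoint nonzero elements meets the specification. A sequence that cycles through $k+2$ pairwise disjoint nonzero elements violates it. Yet all windows of length $k+1$ in the two sequences satisfy the same first-order formulas.

So the sequence of first-order types of the windows does not determine who has won, however long the windows are. This separates PGS from GS and from other work on synthesis with infinite data. That work includes LTL modulo theories without lookback \cite{RS}, constraint LTL \cite{BP}, games on deterministic register automata \cite{EFK}, and LTL with lookback on finite traces \cite{Winkler}. The winning conditions there are Borel, while those of PGS need not be (Proposition \ref{prop:borel}).

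Pointwise temporal operators themselves are familiar from one-variable first-order temporal logic \cite{HWZ} and from spatio-temporal logic \cite{GKKWZ}. The bit streams of our points form a closed set of traces, and logics over such sets are studied in \cite{Mittal}. These works concern satisfiability. We know of no earlier decision procedure for the game in which two players build the set of traces together.

\subsection{Population Games}

Think of every point as an agent that runs a deterministic parity automaton. A move divides the agents into finitely many groups and gives each group a letter. Every agent also learns which pairs of a state and a letter occur in the population. One player wants all agents to accept, and the other wants some agent to reject.

It is natural to record only the set of occupied states, as Bertrand et al.\ \cite{BDGGG} do for finite populations under a uniform controller. But two agents in the same state may have to be treated differently because of their histories. In the example above, the system needs a supply of points that it can still afford to put in $y$.

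We show that two classes of agents per state are enough. To prove it, we order the agents by a Kleene--Brouwer order on their histories, which can be computed during the play. In each state only the least and the greatest agent turn out to matter. The use of this order to simulate announcements that the opponent never makes comes from Martin's proof of analytic determinacy \cite{Martin}. The reduction to two agents per state is what makes our auxiliary game finite.

\section{Points of Atomless Boolean Algebras}

All BAs satisfy $0\neq1$. We write $\cup,\cap,{}'$ for the operations and $+$ for symmetric difference. A \emph{point} of a BA $\B$ is an ultrafilter. By Stone's theorem we identify an element $b$ with the set of ultrafilters that contain it, and write $p\in b$. \emph{Compactness} will mean that a decreasing sequence of nonzero elements has a common point.

\subsection{Colorings and Supports}

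\begin{defn}
A \emph{coloring} is a map $f$ from the points of $\B$ to a finite set, all of whose fibers are elements of $\B$. Its \emph{support} $\supp f$ is its image.
\end{defn}

A tuple of colorings is a coloring, and so is any function of a coloring. A tuple of $m$ elements of $\B$ is the same thing as a coloring into $\{0,1\}^m$, and its support lists the nonzero minterms of the tuple.

\begin{lem}\label{lem:split}
Let $\B$ be atomless, let $f$ be a coloring into $C$, and let $D$ be finite. If $R\subseteq C\times D$ has projection $\supp f$ on $C$, then there is a coloring $g$ with $\supp(f,g)=R$.
\end{lem}
\begin{proof}
For each $c\in\supp f$, cut $f^{-1}(c)$ into nonzero pieces, one for each $d$ with $(c,d)\in R$.
\end{proof}

\subsection{First-Order Formulas}

The next lemma is the classical quantifier elimination for atomless BAs, in the form that we need.

\begin{lem}\label{lem:qe}
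Let $\theta(v_1,\dots,v_m)$ be a first-order formula in the language of BA, and let $n=m+|\theta|$. In atomless BAs, the truth of $\theta(b_1,\dots,b_m)$ depends only on $\supp(b_1,\dots,b_m)$. It can be computed from this support in time $2^{2^{O(n)}}$.
\end{lem}
\begin{proof}
Use induction on $\theta$. An equation holds iff it holds in the two-element BA at every vector of the support $S$. By Lemma \ref{lem:split}, the supports obtained by adding one element to the tuple are exactly the subsets of $S\times\{0,1\}$ that project onto $S$. This handles quantifiers. For each subformula we tabulate at most $2^{2^n}$ supports.
\end{proof}

\section{Games on a Divisible Population}

In this section $\B$ is atomless.

\subsection{The Population Game}

\begin{defn}
A \emph{population automaton} consists of a finite set $Q$ of states, nonempty finite alphabets $\Sigma_0,\Sigma_1$ with union $\Sigma$, and functions
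\[
\delta:Q\times\Sigma\times\mathcal{P}(Q\times\Sigma)\to Q,
\qquad
\Omega:Q\to\{0,\dots,2|Q|\}.
\]
We call $\Omega(q)$ the \emph{priority} of $q$. An infinite sequence of states is \emph{accepting} if the largest priority that occurs infinitely often is even.
\end{defn}

We write $\Sigma_t$ for $\Sigma_{t\bmod 2}$.

\begin{defn}
The \emph{population game} has two players, All and Some. One of them owns the even steps and the other owns the odd steps; both assignments are allowed. The game starts from a coloring $s_0$ into $Q$. At step $t$ the owner chooses a coloring $a_t$ into $\Sigma_t$, and we set
\[
s_{t+1}(p)=\delta\bigl(s_t(p),a_t(p),\supp(s_t,a_t)\bigr).
\]
A point $p$ is \emph{accepted} if $s_0(p)s_1(p)\cdots$ is accepting. All wins if every point is accepted. Otherwise Some wins.
\end{defn}

Strategies may depend on the entire history. We refer to All as she and to Some as he.

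\subsection{A Finite Game}

\begin{defn}
The \emph{two-label game} has the same players and owners, and starts from a nonempty set $S_0\subseteq Q$. Step $t$ has two parts.
\begin{enumerate}
\item The owner chooses a set $R_t\subseteq S_t\times\{\lo,\hi\}\times\Sigma_t$ that projects onto $S_t\times\{\lo,\hi\}$. Let $Z_t$ be its projection on $Q\times\Sigma$. The \emph{target} of $(q,\ell,a)\in R_t$ is $\delta(q,a,Z_t)$, and $S_{t+1}$ is the set of targets.
\item For each $q'\in S_{t+1}$, All chooses a triple $\pi_t(q')\in R_t$ with target $q'$.
\end{enumerate}
A play defines a graph on the vertices $(t,q,\ell)$ with $q\in S_t$ and $\ell\in\{\lo,\hi\}$. Each $(q,\ell,a)\in R_t$ with target $q'$ gives an edge from $(t,q,\ell)$ to $(t+1,q',\lo)$. If this triple is $\pi_t(q')$, it also gives an edge from $(t,q,\ell)$ to $(t+1,q',\hi)$. All wins if the sequence of states along every infinite path from level $0$ is accepting. Otherwise Some wins.
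\end{defn}

Thus every move feeds the low class of its target state, while All chooses a single source for the high class.

\begin{lem}\label{lem:finite}
One of the players has a finite-memory winning strategy in the two-label game. The winner and the strategy can be computed in time $2^{(|Q|+|\Sigma|)^{O(1)}}$.
\end{lem}

\begin{lem}\label{lem:all}
If All wins the two-label game from $\supp s_0$, then she wins the population game from $s_0$.
\end{lem}

The corresponding statement for Some is harder. His strategy in the two-label game expects to be told the choices $\pi_t$, and in the population game All announces nothing of the kind. Moreover, a path in the graph need not be followed by any single point.

\subsection{Signatures}

The \emph{Kleene--Brouwer order} is the linear order on finite sequences of natural numbers in which $\rho<\rho'$ if $\rho$ properly extends $\rho'$, or if $\rho$ has the smaller entry at the first position where both are defined and differ.

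\begin{defn}
Fix a play of the population game, and put $e_t(p)=\Omega(s_t(p))$. For odd $k\leq2|Q|$ define
\[
\kappa_k(p,t)=(r,t_1,\dots,t_j).
\]
Here $r\in\{0,\dots,t\}$ is least such that $e_u(p)\leq k$ whenever $r\leq u<t$, and $t_1<\dots<t_j$ are the times $u$ in that interval with $e_u(p)=k$. The \emph{signature} $\sigma_t(p)$ is the tuple of the $\kappa_k(p,t)$, listed from the largest $k$ to the smallest.
\end{defn}

Note that $\sigma_t$ is a function of $s_0,\dots,s_{t-1}$, so it is a coloring known at step $t$. We order signatures lexicographically, with the Kleene--Brouwer order in each component. For a priority $e$, write $\sigma'\lhd_e\sigma$ if the restrictions to the components $k\geq e$ satisfy $\leq$ when $e$ is even, and $<$ when $e$ is odd. Restriction is monotone, so
\begin{equation}\label{eq:mono}
\alpha\leq\beta\lhd_e\gamma\leq\eta\quad\text{implies}\quad\alpha\lhd_e\eta .
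\end{equation}
These are the usual signatures of parity games \cite{EJ,Jur}, except that sequences computed from the past replace ordinals that depend on the future.

\begin{lem}\label{lem:sig}
For all $p$ and $t$ we have $\sigma_{t+1}(p)\lhd_{e_t(p)}\sigma_t(p)$. If every point is accepted, then for each odd $k$ the set of all values $\kappa_k(p,t)$ is well ordered.
\end{lem}

\begin{lem}\label{lem:some}
If Some wins the two-label game from $\supp s_0$, then he wins the population game from $s_0$.
\end{lem}

\begin{thm}\label{thm:pop}
Over an atomless BA, every population game is determined. Its winner depends only on the automaton, the owners of the steps and $\supp s_0$, and can be computed in time $2^{(|Q|+|\Sigma|)^{O(1)}}$.
\end{thm}
\begin{proof}
Combine Lemmas \ref{lem:finite}, \ref{lem:all} and \ref{lem:some}.
\end{proof}

\section{PGS: A Pointwise Temporal Logic}

\subsection{Syntax and Semantics}

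Fix a BA $\B$ and finitely many \emph{streams}, divided into inputs and outputs. A stream $x$ has a value $x[t]\in\B$ at each time $t\in\N$.

\begin{defn}
\emph{Terms} are given by
\[
u:=x\mid c\mid u\cap u\mid u'\mid\Y u\mid u\Si u,
\]
where $x$ is a stream and $c\in\B$ is a constant. Their values lie in $\B$. Boolean operations act at each time separately, and
\[
(\Y u)[t]=u[t-1],\qquad (u\Si v)[t]=v[t]\cup\bigl(u[t]\cap(u\Si v)[t-1]\bigr),
\]
where every term has value $0$ at time $-1$. A \emph{test} is an expression $\theta(u_1,\dots,u_m)$, where $\theta$ is a first-order formula in the language of BA and the $u_i$ are terms.
\end{defn}

\begin{defn}
\emph{Formulas} are given by
\[
\tau:=u\mid\theta(u_1,\dots,u_m)\mid\neg\tau\mid\tau\wedge\tau\mid\X\tau\mid\tau\U\tau
\]
and are evaluated at a point $p$ and a time $t$. A term $u$ holds if $p\in u[t]$. A test holds if $\B\models\theta(u_1[t],\dots,u_m[t])$. The other operators, and the derived $\F$ and $\G$, have their LTL meaning with $p$ held fixed.

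A \emph{PGS specification} is $\A\tau$ or $\E\tau$. It says that $\tau$ holds at time $0$ at every point, respectively at some point. It is \emph{global} if terms occur only inside tests. In that case the point is irrelevant, and we may omit the quantifier.
\end{defn}

\begin{defn}
In the \emph{realizability game}, at each time the environment chooses the values of the inputs, and then the system chooses the values of the outputs. The system wins if the specification holds. The specification is \emph{realizable} if the system has a winning strategy.
\end{defn}

A strategy of the system is a time-compatible function in the sense of \cite{Asor}. In decision problems, a specification comes with the support of its tuple of constants. For an algebra of sentences, this support is found with a decision procedure for the base logic. Our lower bounds use only the constants $0$ and $1$.

\subsection{Comparison with Guarded Successor}

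\begin{rem}\label{rem:gs}
We take GS in its collapsed form, to which \cite{Asor} reduces the whole logic. A formula is then a Boolean combination of statements that a first-order condition holds on every window of $k+1$ consecutive times. Such a statement is $\X^k\G\theta$, where the test $\theta$ refers to the window through $\Y^0,\dots,\Y^k$.

A condition may also mention a value $x[j]$ at a fixed time $j$. From time $j$ on, this is the value of the term $1\Si\bigl(x\cap\Y^j((\Y1)')\bigr)$. The windows that end before the largest such $j$ can be checked at that time, using $\Y$. So GS translates into the global fragment of PGS. We write fixed times in unary, which makes the translation polynomial.
\end{rem}

The pointwise operators cannot be removed, even with auxiliary streams. Give the countable atomless BA the discrete topology, and give sequences the product topology.

\begin{prop}\label{prop:borel}
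Over the countable atomless BA, the set of streams $y$ that satisfy $\A\F\G\neg y$ is not analytic. Hence it is not Borel, and it is not a projection of the set of models of any global specification.
\end{prop}

In particular, Borel determinacy does not apply to our games. The determinacy of arbitrary analytic games has large-cardinal strength \cite{Harrington}.

\subsection{Decision Procedure and Controllers}

\begin{thm}\label{thm:main}
Over an atomless BA, the realizability game of every PGS specification is determined. Its winner depends only on the specification and on the support of its constants. For specifications of length $n$, realizability is decidable in time $2^{2^{2^{O(n)}}}$. For global specifications it is decidable in time $2^{2^{O(n)}}$.
\end{thm}

The last sentence does not need labels or signatures. It follows from the standard abstraction by types, as used for constraint LTL in \cite{BP}.

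\begin{cor}
Over an atomless BA, a realizable specification $\A\tau$ has a controller with finitely many control states and finitely many registers holding elements of $\B$. The controller can be computed from the specification and the support of its constants. It uses only the constants, Boolean operations, zero tests, and an operation that cuts a nonzero element into two nonzero parts.
\end{cor}
\begin{proof}
In the proof of Theorem \ref{thm:main} the system is All. Her strategy from the proof of Lemma \ref{lem:all} stores the fibers of a coloring into $Q\times\{\lo,\hi\}$, together with the finite memory of Lemma \ref{lem:finite}. In each step it computes supports and applies Lemma \ref{lem:split} at most twice.
\end{proof}

A theme of \cite{Asor} is that specifications, taken up to equivalence, can serve as data. This requires equivalence to be decidable for their Boolean combinations, and PGS has that property.

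\begin{cor}
Over an atomless BA, and given the support of the constants, it is decidable whether a Boolean combination of PGS specifications holds for some values of the streams. Hence entailment and equivalence of such combinations are decidable.
\end{cor}
\begin{proof}
It suffices to treat $\A\tau\wedge\bigwedge_j\E\tau_j$. Add streams $z_j$, and let $h_j$ be the term $(1\Si z_j')'$, whose value at $t$ is $z_j[0]\cap\dots\cap z_j[t]$. Make all streams outputs and decide the realizability of
\[
\A\Bigl(\tau\wedge\bigwedge_j\bigl(\G(h_j\neq0)\wedge(\G z_j\to\tau_j)\bigr)\Bigr).
\]
If this specification holds, compactness gives a point in all the $z_j[t]$, and that point satisfies $\tau_j$. Conversely, suppose that $\A\tau$ holds and that $p_j$ satisfies $\tau_j$. Let $z_j[t]$ be the minterm that contains $p_j$, formed from the constants and the original streams at time $t$. A point in all the $z_j[t]$ agrees with $p_j$ on every original term at every time, so it satisfies $\tau_j$.
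\end{proof}

\begin{rem}\label{rem:fair}
For a term $u$, the fairness condition $\A\G\F u$ can be used freely as a subformula, for instance as an assumption. This is the breakpoint construction of \cite{MH}. Add an output $b$, and require $b=u$ when $\Y b=1$, and $b=\Y b\cup u$ otherwise. By compactness, $\A\G\F u$ is then equivalent to the global formula $\G\F(b=1)$.
\end{rem}

\subsection{Complexity}

Call a test \emph{simple} if it is quantifier-free, has no $\Si$ and no constants besides $0,1$, and applies $\Y$ only to streams and to $1$. For simple $\theta$, the specification $\G\theta$ is a GS formula, made of an initial condition and an invariant with lookback one.

\begin{thm}\label{thm:lower}
Over every atomless BA the following hold.
\begin{enumerate}
\item Realizability is 2EXPTIME-complete for GS and for global specifications. It is already hard for $\G\theta$ with $\theta$ simple.
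\item Realizability is 3EXPTIME-complete for specifications $\A\tau$, and also for specifications $\E\tau$.
\end{enumerate}
\end{thm}

One construction gives both lower bounds. With lookback $N$, each point can carry an address of $N$ bits, so that the population stores a tape of $2^N$ cells. A pointwise formula of length polynomial in $\log N$ can enforce lookback $N$. For this we let the environment point out errors, a device familiar from lower bounds for temporal logics \cite{VS}.

\subsection{Limits of Decidability}

\begin{thm}\label{thm:atoms}
Let $\B$ be any BA. If $\B$ has finitely many atoms, then PGS realizability over $\B$ is decidable, given the support of the tuple formed by the constants and the atoms. If $\B$ has infinitely many atoms, then realizability is undecidable already for $\G\theta$ with $\theta$ simple.
\end{thm}

One could also admit $\A\tau$ as a subformula, true at time $t$ if $\tau$ holds at time $t$ at every point. This is the syntax of one-variable first-order temporal logic.

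\begin{thm}\label{thm:nested}
Over every atomless BA, realizability is undecidable for conditions of the form $\G\theta\wedge(\gamma\to\F\A\tau)$, where $\theta$ is a simple test, $\gamma$ is a global formula and $\tau$ is a PGS formula.
\end{thm}

\section{Conclusion}

Over atomless BAs, realizability remains decidable when GS is extended by arbitrary pointwise LTL conditions under one outermost quantifier. The reason is that the player who must satisfy all points needs only two classes of points for each automaton state. The extension costs exactly one exponential, from 2EXPTIME to 3EXPTIME.

We have not settled realizability for Boolean combinations of specifications, such as $\A\alpha\to\A\tau$ with arbitrary $\alpha$. Remark \ref{rem:fair} covers fairness assumptions only.

\begin{thebibliography}{99}
\small
\bibitem{Asor} O.~Asor. Guarded Successor: a novel temporal logic. arXiv:2407.06214, 2024.
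\bibitem{BDGGG} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert and A.~A.~Godbole. Controlling a population. \emph{Log. Methods Comput. Sci.} 15(3), 2019. arXiv:1807.00893.
\bibitem{BP} A.~Bhaskar and M.~Praveen. Realizability problem for constraint LTL. arXiv:2207.06708, 2022.
\bibitem{CKS} A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer. Alternation. \emph{J. ACM} 28(1), 1981.
\bibitem{EJ} E.~A.~Emerson and C.~S.~Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.
\bibitem{EFK} L.~Exibard, E.~Filiot and A.~Khalimov. Church synthesis on register automata over linearly ordered data domains. arXiv:2004.12141, 2020.
\bibitem{GKKWZ} D.~Gabelaia, R.~Kontchakov, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Combining spatial and temporal logics: expressiveness vs.\ complexity. \emph{J. Artif. Intell. Res.} 23, 2005.
\bibitem{Harrington} L.~Harrington. Analytic determinacy and $0^{\#}$. \emph{J. Symbolic Logic} 43(4), 1978.
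\bibitem{HWZ} I.~Hodkinson, F.~Wolter and M.~Zakharyaschev. Decidable fragments of first-order temporal logics. \emph{Ann. Pure Appl. Logic} 106, 2000.
\bibitem{Jur} M.~Jurdzi\'nski. Small progress measures for solving parity games. In \emph{STACS}, 2000.
\bibitem{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Martin} D.~A.~Martin. Measurable cardinals and analytic games. \emph{Fund. Math.} 66, 1970.
\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Mittal} B.~Mittal. Satisfiability of depth-one HyperLTL. arXiv:2612.18053, 2026.
\bibitem{MH} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoret. Comput. Sci.} 32, 1984.
\bibitem{Piterman} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log. Methods Comput. Sci.} 3(3), 2007.
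\bibitem{RS} A.~Rodr\'iguez and C.~S\'anchez. Boolean abstractions for realizability modulo theories. In \emph{CAV}, 2023. arXiv:2310.17292.
\bibitem{VS} M.~Y.~Vardi and L.~Stockmeyer. Improved upper and lower bounds for modal logics of programs. In \emph{STOC}, 1985.
\bibitem{VW} M.~Y.~Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Inform. and Comput.} 115(1), 1994.
\bibitem{Winkler} S.~Winkler. First-order LTLf synthesis with lookback (extended version). arXiv:2508.18149, 2025.
\end{thebibliography}

\section*{Appendix: Proofs}

We use three standard facts about automata and games.
\begin{itemize}
\item A nondeterministic B\"uchi automaton with $m$ states can be converted into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities \cite{Piterman}.
\item Hence, by \cite{VW}, an LTL formula of length $n$ can be converted into a deterministic parity automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities. Both conversions take time polynomial in the stated bound and the size of the alphabet.
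\item A parity game with $v$ vertices and $c$ priorities is positionally determined and can be solved in time $v^{O(c)}$ \cite{EJ,Jur}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
Let $m=|Q|+|\Sigma|$. There are $2^{m^{O(1)}}$ possible pairs $(R_t,\pi_t)$, and each determines the edges between two consecutive levels. A B\"uchi automaton with $O(|Q|^2)$ states reads these pairs and recognizes the plays won by Some. It guesses a path, an odd priority $k$, and a time after which the path has no priority above $k$, and it checks that $k$ occurs infinitely often. Determinize it and take the product with the arena. The result is a parity game with $2^{m^{O(1)}}$ vertices and $O(|Q|^2)$ priorities. A positional winning strategy there is a finite-memory winning strategy in the two-label game.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:all}]
All runs a play of the two-label game according to her winning strategy. She maintains a coloring $\ell_t$ with
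\[
\supp(s_t,\ell_t)=S_t\times\{\lo,\hi\}.
\]
Lemma \ref{lem:split} provides $\ell_0$.

If Some owns step $t$ and plays $a_t$, she records $R_t=\supp(s_t,\ell_t,a_t)$ as his move. It is legal by the invariant. If she owns the step, her strategy provides $R_t$, and she uses Lemma \ref{lem:split} to play an $a_t$ with $\supp(s_t,\ell_t,a_t)=R_t$. In both cases $Z_t=\supp(s_t,a_t)$. So $s_{t+1}(p)$ is the target of the triple $(s_t(p),\ell_t(p),a_t(p))$.

Her strategy now provides $\pi_t$. By Lemma \ref{lem:split} she chooses $\ell_{t+1}$ so that the support of $((s_t,\ell_t,a_t),\ell_{t+1})$ is
\[
\bigl(R_t\times\{\lo\}\bigr)\cup\bigl(\pi_t(S_{t+1})\times\{\hi\}\bigr).
\]
This restores the invariant. For every point $p$, the vertices $(t,s_t(p),\ell_t(p))$ form a path in the graph of the play. All paths are accepting, so every point is accepted.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sig}]
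If $k>e_t(p)$, then $\kappa_k(p,t+1)=\kappa_k(p,t)$. If $k=e_t(p)$, then $\kappa_k(p,t+1)$ is $\kappa_k(p,t)$ extended by $t$, and is therefore smaller. This proves the first claim.

For the second, suppose that $\rho_0>\rho_1>\cdots$ are values of $\kappa_k$. Their first entries do not increase, so they are eventually constant. From then on, all but possibly the first of the sequences have a second entry, and these entries are again eventually constant. Continuing in this way gives an infinite sequence $(r,t_1,t_2,\dots)$, each finite prefix of which is a prefix of some $\rho_i$. In particular $r\leq t_1<t_2<\cdots$.

For $j\geq1$, let $C_j$ be the set of points $p$ such that $e_u(p)\leq k$ for $r\leq u\leq t_j$, and $e_{t_i}(p)=k$ for $1\leq i\leq j$. It is defined from finitely many colorings, so it is an element of $\B$. It is nonzero, because $(r,t_1,\dots,t_j)$ is a prefix of some $\kappa_k(p,t)$. The $C_j$ decrease, so by compactness they have a common point. The largest priority that this point sees infinitely often is the odd number $k$. So it is not accepted.
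\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:some}]
Some runs a play of the two-label game according to his winning strategy, and he supplies All's moves in it himself. He maintains $S_t=\supp s_t$. For $q\in S_t$ define
\[
w_t(q,\lo)=\min\{\sigma_t(p):s_t(p)=q\},
\qquad
w_t(q,\hi)=\max\{\sigma_t(p):s_t(p)=q\}.
\]
These exist because $\sigma_t$ takes finitely many values. At step $t$, say that $p$ is \emph{below} $(q,\ell)$ if $s_t(p)=q$ and $\sigma_t(p)\leq w_t(q,\ell)$. Every point in state $q$ is below $(q,\hi)$. The points below $(q,\lo)$ form a nonzero element of $\B$.

\emph{The moves.} Some arranges that $a_t$ and $R_t$ have two properties.
\begin{enumerate}
\item[(a)] For every $(q,\ell,a)\in R_t$, some point $p$ below $(q,\ell)$ has $a_t(p)=a$.
\item[(b)] Every point $p$ is below some $(q,\ell)$ with $(q,\ell,a_t(p))\in R_t$.
\end{enumerate}
If All owns the step and plays $a_t$, he records
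\[
R_t=\{(q,\ell,a_t(p)):p\text{ is below }(q,\ell)\}
\]
as her move. It is legal, since there is a point below each $(q,\ell)$. Properties (a) and (b) are immediate.

If he owns the step, his strategy provides $R_t$. By Lemma \ref{lem:split} he chooses $a_t$ as follows, for each $q\in S_t$. On the points below $(q,\lo)$ he uses exactly the letters $a$ for which $(q,\lo,a)\in R_t$ or $(q,\hi,a)\in R_t$. On the other points in state $q$, if there are any, he uses one letter $a$ with $(q,\hi,a)\in R_t$. A point below $(q,\lo)$ is also below $(q,\hi)$, so (a) and (b) hold again.

By (a) and (b), $Z_t=\supp(s_t,a_t)$. Hence the targets in the two-label game agree with the actual transitions, and $S_{t+1}=\supp s_{t+1}$. For each $q'\in S_{t+1}$, Some takes a point $p_{q'}$ with
\[
s_{t+1}(p_{q'})=q',\qquad\sigma_{t+1}(p_{q'})=w_{t+1}(q',\hi).
\]
He records as $\pi_t(q')$ a triple that (b) provides for $p_{q'}$. Its target is $q'$, so this is legal. The strategy is now fully described, and it uses only the history of the play.

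\emph{The weights along an edge.} We claim that every edge from $(t,q,\ell)$ to $(t+1,q',\ell')$ satisfies
\begin{equation}\label{eq:edge}
w_{t+1}(q',\ell')\lhd_{\Omega(q)}w_t(q,\ell).
\end{equation}
If $\ell'=\lo$, let $p$ be the point that (a) provides for a triple giving the edge. If $\ell'=\hi$, let $p=p_{q'}$. In both cases $p$ is below $(q,\ell)$ at step $t$, and $s_{t+1}(p)=q'$. By Lemma \ref{lem:sig},
\[
w_{t+1}(q',\ell')\leq\sigma_{t+1}(p)\lhd_{\Omega(q)}\sigma_t(p)\leq w_t(q,\ell).
\]
The first inequality holds by minimality if $\ell'=\lo$, and it is an equality if $\ell'=\hi$. Now \eqref{eq:mono} gives \eqref{eq:edge}.

\emph{The outcome.} The simulated play follows Some's winning strategy. So its graph has a path on which the largest priority $k$ occurring infinitely often is odd. From some time on, this path has no priority above $k$. Restrict the weights along it to the components with index at least $k$. By \eqref{eq:edge}, from that time on the restricted weights never increase, and they decrease infinitely often.

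Every weight is the signature of some point at some time. If every point were accepted, then by Lemma \ref{lem:sig} the restricted weights would lie in a finite lexicographic product of well-orders, which is a well-order. This is impossible. So some point is not accepted.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:borel}]
Take $\B$ to be the algebra of clopen subsets of $\{0,1\}^\N$. For a finite sequence $\rho=(n_1,\dots,n_j)$ of natural numbers, let $[\rho]$ be the set of points that begin with $0^{n_1}1\cdots0^{n_j}1$. Two such sets meet iff one of the sequences extends the other.

Enumerate the finite sequences without repetition as $\rho_0,\rho_1,\dots$. For a tree $T$ on $\N$, let $y_T[t]=[\rho_t]$ if $\rho_t\in T$, and $y_T[t]=0$ otherwise. The map $T\mapsto y_T$ is continuous. Some point lies in infinitely many $y_T[t]$ iff $T$ has an infinite branch. So $y_T$ satisfies $\A\F\G\neg y$ iff $T$ is well founded. The set of well-founded trees is not analytic \cite{Kechris}, which proves the first claim.

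The truth of a test at a given time depends on finitely many values of the streams. So a global specification defines a Borel set, and the projections of that set are analytic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider $\A\tau$. Let $V$ be the set of all subterms of terms in $\tau$. Let $v_t(p)\in\{0,1\}^V$ record which of their values at time $t$ contain $p$, and let $v_{-1}(p)$ be the zero vector. Let $c(p)$, $i_t(p)$ and $o_t(p)$ be the corresponding bit vectors for the constants, the inputs and the outputs. The definition of terms gives an explicit function $\nu$ with
\[
v_t(p)=\nu\bigl(c(p),v_{t-1}(p),i_t(p),o_t(p)\bigr).
\]
By Lemma \ref{lem:qe}, $\supp v_t$ determines the truth of all tests at time $t$.

Regard $\tau$ as an LTL formula whose propositions are its terms and tests, and let $\mathcal{D}$ be a deterministic parity automaton for it. We define a population automaton in which steps $2t$ and $2t+1$ represent time $t$. The alphabets $\Sigma_0$ and $\Sigma_1$ consist of the bit vectors for the inputs and for the outputs. A state is a tuple $(c,v,q,i)$, where $q$ is a state of $\mathcal{D}$ and $i\in\Sigma_0\cup\{\bot\}$. Its priority is that of $q$. The transitions are as follows.
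\begin{itemize}
\item On an input letter $i$, the state $(c,v,q,\bot)$ becomes $(c,v,q,i)$.
\item On an output letter $o$, the state $(c,v,q,i)$ becomes $(c,\tilde v,\tilde q,\bot)$, where $\tilde v=\nu(c,v,i,o)$. To find $\tilde q$, apply $\nu$ to all pairs in the third argument of $\delta$. This yields $\supp v_t$, and hence the truth values of the tests. Together with $\tilde v$ they form the letter that $\mathcal{D}$ reads from $q$.
\end{itemize}
On arguments that cannot arise, $\delta$ is arbitrary. Put $s_0(p)=(c(p),0,q_0,\bot)$, where $q_0$ is the initial state of $\mathcal{D}$. The support of $s_0$ is determined by that of the constants.

A coloring into $\Sigma_0$ is exactly a choice of input values, and likewise for $\Sigma_1$ and the outputs. A point is accepted iff it satisfies $\tau$ at time $0$. So the realizability game is the population game in which the system is All and owns the odd steps. For $\E\tau$, use an automaton for $\neg\tau$, and let the environment be All and own the even steps.

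We have $|Q|\leq2^{2^{O(n)}}$ and $|\Sigma|\leq2^{O(n)}$, and the table of $\delta$ can be computed in triply exponential time. Theorem \ref{thm:pop} now gives all claims except the last.

For a global specification, omit the component $q$ from the states, so that $|Q|,|\Sigma|\leq2^{O(n)}$. Consider the finite game in which the owner of step $t$ chooses a set $Z_t\subseteq S_t\times\Sigma_t$ that projects onto $S_t$, and
\[
S_{t+1}=\{\delta(s,a,Z_t):(s,a)\in Z_t\}.
\]
Every actual move yields such a set, namely $\supp(s_t,a_t)$. By Lemma \ref{lem:split}, every such set is obtained by an actual move from any coloring with support $S_t$. The sets $Z_t$ determine the truth values of the tests, and hence the winner. So a winning strategy of either player transfers to the realizability game. The product of this finite game with one copy of $\mathcal{D}$ has $2^{2^{O(n)}}$ vertices and $2^{O(n)}$ priorities. It is solved in time $2^{2^{O(n)}}$.
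\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds follow from Theorem \ref{thm:main} and Remark \ref{rem:gs}.

Let $N=2^n$ with $n\geq1$. Let $M$ be an alternating Turing machine that starts at cell $0$ of a blank tape and stays within the cells $0,\dots,2^N-1$. A state $q$, a scanned symbol $\gamma$ and a choice bit $b$ determine a new state, a written symbol and a direction in $\{-1,0,1\}$. Every computation reaches an accepting or a rejecting state and then idles.

Alternating space $f$ equals deterministic time $2^{O(f)}$ for the space bounds considered here \cite{CKS}, and an input word can be built into the states of $M$. So every language in 2EXPTIME reduces in polynomial time to acceptance by such machines with $N$ given in unary. Every language in 3EXPTIME does so with $n$ given in unary.

\emph{The simulation.} We use one input $x$. All other streams are outputs. A \emph{flag} is an output that is required to be $0$ or $1$. Time $0$ is recognized by $\Y1=0$. Let $\theta$ be a simple test, of size polynomial in $|M|+n$, that expresses the following conditions.
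\begin{enumerate}
\item Flags $k_1,\dots,k_n$ count time modulo $N$, starting from $0$. \emph{Block} $j$ consists of the times $jN,\dots,jN+N-1$. A further flag indicates block $0$.
\item Flags hold a state of $M$ and a direction $\Delta$, and there is an output $y_\gamma$ for each tape symbol $\gamma$. All of these are constant within a block. In block $0$ the state is initial, $y_{\mathrm{blank}}=1$, and the other $y_\gamma$ are $0$. The state is never rejecting.
\item Outside block $0$, the outputs $a$ and $\hat a$ are equal.
\item The flag $h$ is $0$ in block $0$. In later blocks $h=\hat h+r$, where $\hat h$ is an output and $r$ is a carry flag. At the first time of such a block, $r=1$ iff $\Delta\neq0$. At its other times, $r=\Y r\cap\Y\hat h$ if $\Delta=1$, and $r=\Y r\cap(\Y\hat h)'$ otherwise.
\item At the first time of a block, $z=(a+h)'$. At its other times, $z=\Y z\cap(a+h)'$. At its last time, $z\neq0$.
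\item At the first time of each block other than block $0$, the following holds for every $(q,\gamma,b)$. Suppose that the previous state is $q$ and that $\Y z\leq\Y y_\gamma$. Suppose also that $b$ is the truth value of $x\neq0$ if $q$ is universal, and the value of a flag $g$ otherwise. Then the state and $\Delta$ are those that $M$ prescribes for $(q,\gamma,b)$. For the written symbol $\eta$ we have $y_\eta=\Y y_\eta\cup\Y z$, and for each $\zeta\neq\eta$ we have $y_\zeta=\Y y_\zeta\cap(\Y z)'$.
\end{enumerate}
Call a play \emph{exact} if $\hat a[t+N]=a[t]$ and $\hat h[t+N]=h[t]$ for all $t$. The \emph{address} of a point is the number whose binary digits, least significant first, record its membership in $a[0],\dots,a[N-1]$.

Consider an exact play that satisfies $\G\theta$. We claim that block $j$ represents the $j$th configuration of the computation selected by the choice bits. By this we mean that the state is correct, that the values of $h$ are the digits of the head position, and that a point lies in $y_\gamma$ iff the cell at its address contains $\gamma$.

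This holds for block $0$. Suppose that it holds for block $j$. By condition 3 and exactness, $a$ has period $N$. By condition 5, the last value of $z$ in the block is therefore the set of points whose address is the head position. This set is nonzero, so the scanned symbol is the only $\gamma$ with $z\leq y_\gamma$. Condition 6 then updates the state and the tape correctly. Condition 4 adds $\Delta$ to the head position, one digit at a time. This proves the claim.

If $M$ accepts, the system can produce an exact play satisfying $\G\theta$ against all inputs. It chooses $a[0],\dots,a[N-1]$ with all minterms nonzero, which Lemma \ref{lem:split} allows, so that every address occurs. It sets $g$ according to an accepting strategy for $M$, and computes the other outputs from the conditions.

If $M$ rejects, the environment sets $x$ according to a rejecting strategy for as long as the play is exact and $\theta$ has held. By the claim, no resulting play is exact and satisfies $\G\theta$. It remains to enforce exactness.

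\emph{Part 1.} When $N$ is unary, add outputs $a_1,\dots,a_N$ with the conditions $a_1=\Y a$, $a_{i+1}=\Y a_i$ and $\hat a=a_N$. Do the same for $h$. The test remains simple and of polynomial size, and its invariance implies exactness.

\emph{Part 2.} When $n$ is unary, add an input $m$. Let $\mathit{end}$ be the test for the last time of a block, and define
\begin{align*}
\mu&:=\X(m\neq0),\\
\langle\psi\rangle&:=\neg\mu\U(\mu\wedge\psi),\\
\mathit{next}&:=(\neg\mu\wedge\neg\mathit{end})\U\Bigl(\neg\mu\wedge\mathit{end}\wedge\X\bigl((\neg\mu\wedge\neg\mathit{end})\U\mu\bigr)\Bigr),\\
\mathit{copy}(u,\hat u)&:=\G\Bigl(\bigl(\mathit{next}\wedge\textstyle\bigwedge_i(k_i\leftrightarrow\langle k_i\rangle)\bigr)\to(u\leftrightarrow\langle\hat u\rangle)\Bigr).
\end{align*}
At time $t$, the formula $\langle\psi\rangle$ evaluates $\psi$ at the first time $t^*\geq t$ at which $\mu$ holds. The formula $\mathit{next}$ says that $t^*$ exists and lies in the next block. So, under condition 1, the antecedent in $\mathit{copy}$ holds iff $t^*=t+N$. Let
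\[
\tau:=\G\theta\wedge\mathit{copy}(a,\hat a)\wedge\mathit{copy}(h,\hat h).
\]
This formula has polynomial size. An exact play that satisfies $\G\theta$ satisfies $\A\tau$, whatever $m$ is. So $\A\tau$ is realizable if $M$ accepts.

If $M$ rejects, the environment plays $x$ as above, and plays $m=0$ until it sees $\hat u[t+N]\neq u[t]$ for some $t$ and some $u\in\{a,h\}$. It then plays $m=1$ at time $t+N+1$, so that $\mu$ first holds at $t+N$. Now either $\G\theta$ fails, or $\mathit{copy}(u,\hat u)$ fails at every point of the nonzero element $u[t]+\hat u[t+N]$. If no such difference ever appears, the play is exact and $\G\theta$ fails. So the environment wins.

Finally, $\tau$ does not depend on $x[0]$ or $m[0]$. Exchange inputs and outputs, and let $\tilde\tau$ be $\tau$ with $x,m$ replaced by $\Y x,\Y m$. The game for $\E\neg\tilde\tau$ is the game for $\A\tau$ with the players exchanged and the irrelevant first move omitted. Hence $\E\neg\tilde\tau$ is realizable iff $M$ rejects. As 3EXPTIME is closed under complement, this proves hardness for $\E$.
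\end{proof}

The last two proofs share a construction. It is undecidable whether a deterministic two-counter machine halts when started with zero counters \cite{Minsky}. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.

Given a machine, take flags for its state and outputs $c_1,c_2,d,r,w$. Let $\theta_0$ be a simple test that says the following. At time $0$ the state is initial and these five outputs are $0$. At every later time $w=\Y w\cup d$, and the instruction of the previous state is executed on its counter $i$ as follows.
\begin{itemize}
\item Increment: $d\neq0$, $d\cap\Y w=0$, $r=0$ and $c_i=\Y c_i\cup d$.
\item Test with $\Y c_i=0$: $d=r=c_i=0$.
\item Test with $\Y c_i\neq0$: $d=0$, $0\neq r\leq\Y c_i$ and $c_i=\Y c_i\cap r'$.
\end{itemize}
The other counter keeps its value, and the state changes as the instruction prescribes. The halting state never occurs.

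Call the nonzero values of $d$ \emph{tokens}. They are pairwise disjoint. Call a play \emph{faithful} if every nonzero value of $r$ is an earlier token. In a faithful play that satisfies $\G\theta_0$, induction on time shows that the states follow the run of the machine, and that $c_i$ is a union of as many tokens as the value of counter $i$. So if the machine halts, no faithful play satisfies $\G\theta_0$.

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
Say that $x$ \emph{splits} $b$ if $x\cap b\neq0$ and $x'\cap b\neq0$.

Suppose that $\B$ has infinitely many atoms. Let $\theta$ say that $\theta_0$ holds and that an input $x$ splits neither $\Y d$ nor $\Y r$. If the machine does not halt, the system realizes $\G\theta$ by using a fresh atom for each token and removing one token at each decrement.

If the machine halts, then whenever a value of $d$ or $r$ is nonzero and not an atom, the environment splits it at the next time. In a resulting play that satisfied $\G\theta$, all these nonzero values would be atoms. An atom below a finite union of atoms is one of them, so the play would be faithful. This is impossible. Hence $\G\theta$ is realizable iff the machine does not halt.

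Now suppose that the atoms of $\B$ are $\alpha_1,\dots,\alpha_m$. Then $\B\cong\B_0\times\{0,1\}^m$, where the factor $\B_0$ is atomless or absent. Replace each two-element factor by an atomless BA. This gives an atomless algebra $\tilde\B$, in which $\B$ is the subalgebra of elements that split none of the $\alpha_i$. So $\B$ is definable in $\tilde\B$ from these constants. Every point of $\tilde\B$ restricts to a point of $\B$, and every point of $\B$ arises in this way.

Given $\tau$, let $\tau^\B$ be obtained by restricting the quantifiers in its tests to $\B$. Let $\mathit{in}$ and $\mathit{out}$ be tests saying that all current inputs, respectively outputs, lie in $\B$. Put
\[
\tilde\tau:=(\mathit{out}\U\neg\mathit{in})\vee\bigl(\G(\mathit{in}\wedge\mathit{out})\wedge\tau^\B\bigr).
\]
A strategy that realizes $\A\tau$ over $\B$ realizes $\A\tilde\tau$ over $\tilde\B$, if it is continued arbitrarily once an input leaves $\B$. Conversely, a strategy that realizes $\A\tilde\tau$ must answer inputs from $\B$ with outputs in $\B$, and it then realizes $\A\tau$. The same argument applies to $\E$. Theorem \ref{thm:main} gives decidability.
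\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Take an input $m$, and let $\mu$ be the global formula $((1\Si m)=0)\wedge\X(m\neq0)$. It holds at no more than one time $t^*$, the time just before $m$ is first nonzero. Consider
\[
\G\theta_0\wedge\Bigl(\F\mu\to\F\A\bigl(\F\mu\wedge(d\leftrightarrow\F(\mu\wedge r))\bigr)\Bigr).
\]
If $t^*$ exists, the subformula beginning with $\A$ holds at time $t$ iff $t\leq t^*$ and $d[t]=r[t^*]$.

Suppose that the machine does not halt. The system takes each new token to be a nonzero proper part of $(\Y w)'$. This is always possible, because $\B$ is atomless and $w$ never becomes $1$. It removes one token at each decrement. Then $\G\theta_0$ holds, and every value of $r$ is either an earlier token or $0=d[0]$. So the system wins.

Suppose that the machine halts. The environment plays $m=0$ until it sees a value $r[t^*]$ that differs from all $d[t]$ with $t\leq t^*$, and then it plays $m=1$. If this happens, the second conjunct fails. Otherwise $\G\theta_0$ would make the play faithful, so $\G\theta_0$ fails. Hence the condition is realizable iff the machine does not halt.
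\end{proof}

\end{document}
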